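# Validating conditional mean embeddings in their natural risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional mean embedding should reproduce the conditional expectation of every function in the unit ball of a reproducing kernel Hilbert space (RKHS). Its natural risk is its worst mean squared error over that ball. We study how closely a method with $n$ validation samples can match the natural risk $\mathcal E^*$ of the best of $M$ given embeddings, with no assumption on the distribution. Least-squares validation can miss $\mathcal E^*$ by an unbounded factor. A guarantee $C\mathcal E^*+r_n$ is nevertheless possible, and for infinite dimensional outputs the optimal exponent $\alpha$ in $r_n\approx n^{-\alpha}$ depends on $C$. The optimal remainder has order exactly $n^{-1/2}$ for $1\le C<4/3$, already with two candidates. The exponent jumps at $4/3$, satisfies $1-\alpha(C)\asymp(4-C)^{3/2}$, and reaches $1$ at $C=4$. If one of the candidates must be returned, the remainder can vanish if and only if $C\ge2$, and the exponent reaches $1$ at $C=9$ by the same power law. In fixed finite dimension, by contrast, every $C>1$ allows aggregation with remainder $O(\log(n)/n)$.

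## 1. Introduction/Motivation

Conditional mean embeddings (Song et al., 2009) turn conditional expectations into inner products. An embedding is typically fitted once and then applied to many functions that were unknown at training time, such as value functions or messages. Grünewälder et al. (2012) therefore proposed to judge it by its worst error over a ball of such functions. This *natural risk* $\mathcal E$ is not the expectation of an observable loss. They replaced it by a least-squares surrogate $\mathcal E_s$, and obtained a regression interpretation, convergence rates and a cross-validation scheme.

The replacement leaves their original problem open when the model is wrong. Their Theorem 3.2 compares the natural risk of a surrogate minimiser with that of a competitor, but it contains an approximation term that does not decrease with the sample size. They also asked whether infinite dimensional outputs slow learning down. For the standard estimator in the surrogate risk, Li et al. (2022) showed that they do not.

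We treat the natural risk directly, in the most basic model-free setting: finitely many embeddings are given, and we want to do nearly as well as the best one. We construct validation rules with dimension-free guarantees and prove lower bounds for all rules. Here infinite dimensional outputs do slow learning down, by a power of $n$ that depends on the leading constant in the guarantee. Table 1 summarises the results.

| Output | Leading constant | Optimal remainder |
|---|---|---|
| Any function | $1\le C<4/3$ | of order $n^{-1/2}$ |
| | $4/3<C<4$ | exponent $1-\Theta((4-C)^{3/2})$, at least $2/3$ |
| | $C>4$ | $1/n$, up to a factor $\log n$ |
| A candidate | $C<2$ | does not vanish |
| | $2\le C<9$ | exponent $1-\Theta((9-C)^{3/2})$, at least $1/2$ |
| | $C>9$ | $1/n$, up to a factor $\log n$ |

*Table 1. Optimal guarantees $\mathcal E[\hat\mu]\le C\mathcal E^*+r_n$ for fixed $M\ge2$, under assumption (R) of Section 4.2.*

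## 2. Background

This section fixes the two risks and the validation problem.

### 2.1. Conditional mean embeddings

Let $(X,Y)\sim P$ on $\mathcal X\times\mathcal Y$. Let $L$ be a measurable kernel on $\mathcal Y$ with $L(y,y)\le1$ and separable RKHS $\mathcal H$. Put $Z=L(Y,\cdot)$ and $\mu^*(x)=\mathbb E[Z\mid X=x]$. For $\mu:\mathcal X\to\mathcal H$, the natural and surrogate risks are
$$
\mathcal E[\mu]=\sup_{\|h\|\le1}\mathbb E_X\big(\mathbb E[h(Y)\mid X]-\langle h,\mu(X)\rangle\big)^2,
\qquad
\mathcal E_s[\mu]=\mathbb E\|Z-\mu(X)\|^2 .
$$

We write $(a\otimes b)h=\langle b,h\rangle a$ and $a^{\otimes2}=a\otimes a$. Operators carry the operator norm unless stated otherwise, and $\lambda_{\max}(A)=\sup_{\|h\|=1}\langle h,Ah\rangle$. The orthogonal projection onto $G$ is $P_G$. The letter $c$ denotes positive absolute constants that may change from line to line.

A function $f:\mathcal X\to\mathcal H$ defines an operator $[f]:\mathcal H\to L^2(P_X)$ by $[f]h=\langle h,f(\cdot)\rangle$. Then
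$$
\mathcal E[\mu]=\|[\mu-\mu^*]\|^2=\big\|\mathbb E(\mu-\mu^*)(X)^{\otimes2}\big\| .
$$
The excess surrogate risk $\mathcal E_s[\mu]-\mathcal E_s[\mu^*]$ is the trace of the last operator.

### 2.2. Selection and aggregation

We are given candidates $\mu_1,\dots,\mu_M$ with $\|\mu_j(x)\|\le1$, and an i.i.d. sample $(x_t,y_t)_{t\le n}$. Put $z_t=L(y_t,\cdot)$ and $\mathcal E^*=\min_j\mathcal E[\mu_j]$. An *aggregation rule* returns any function $\hat\mu:\mathcal X\to\mathcal H$. A *selection rule* returns a candidate. Both may be randomised.

**Definition.** Let $r_n(C)$ be the infimum of those $r\ge0$ for which some aggregation rule satisfies, for all $P$ and all candidates,
$$
\mathcal E[\hat\mu]\le C\,\mathcal E^*+r\quad\text{with probability at least }3/4 .
$$
Put $\alpha(C)=\liminf_n\big(-\log r_n(C)/\log n\big)$. Define $r_n^{\rm sel}$ and $\alpha^{\rm sel}$ in the same way for selection rules.

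For squared loss, hold-out selection has remainder $O(\log(M)/n)$ for every $C>1$ (see Wegkamp, 2003), and $\log(M)/n$ is the optimal rate of aggregation (Tsybakov, 2003). The hold-out argument applies unchanged to the excess surrogate risk, in any dimension.

## 3. Validating conditional expectations

We first show that surrogate validation does not control the natural risk, and then give rules that do.

### 3.1. How $\mathcal E$ and $\mathcal E_s$ rank candidates

Take the delta kernel on $\{0,\dots,D\}$ with $D\ge3$. Let $X$ be uniform on $\{1,\dots,D\}$ and $Y=X$. Consider
$$
\mu_1(x)=\frac1D\sum_{y=1}^D\delta_y,\qquad \mu_2(x)=\frac{\delta_x+\delta_0}2 .
$$
On every observation their surrogate losses are $1-1/D$ and $1/2$, so surrogate validation always chooses $\mu_2$. Yet $\mathcal E[\mu_1]=1/D$, while $h=\delta_0$ shows that $\mathcal E[\mu_2]\ge1/4$.

### 3.2. Rules for the natural risk

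The following rule averages the candidates with operator-valued weights, so that it can favour different candidates in different directions of $\mathcal H$.

> **Algorithm 1.** Given $\varepsilon\in(0,1]$, put $\eta=\varepsilon/100$ and $\eta'=\min\{1/8,\sqrt{\log(2M)/n}\}$. Start with $w_j=w_j'=1$ and $A_j=\rho_j'=0$. For $t=1,\dots,n$:
>
> 1. Put $\rho_j=(e^{\eta A_j}-I)/\big(n+\operatorname{tr}(e^{\eta A_j}-I)\big)$.
> 2. For each $x$, let $s_t(x)$ be the least-norm minimiser over $\|s\|\le1$ of
> $$\sum_j\big\langle s-\mu_j(x),\,(\eta w_j\rho_j+\eta'w_j'\rho_j')(s-\mu_j(x))\big\rangle .$$
> 3. With $s=s_t(x_t)$ and $d_j=s-\mu_j(x_t)$, multiply $w_j$ by $1+\eta\langle\rho_jd_j,s-z_t\rangle$ and $w_j'$ by $1+\eta'\langle\rho_j'd_j,s-z_t\rangle$. Add $d_j^{\otimes2}$ to $A_j$.
> 4. With $G_j=(s-z_t)^{\otimes2}-(\mu_j(x_t)-z_t)^{\otimes2}$, replace $\rho_j'$ by the Hilbert–Schmidt projection of $\rho_j'+G_j/(8\sqrt n)$ onto $\{\rho\succeq0:\|\rho\|_{\rm HS}\le1\}$.
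>
> Return $\hat\mu=\frac1n\sum_ts_t$.

**Theorem 3.1 (Proof in App. B).** *With probability at least $1-\delta$, for all $j$ and all $\|h\|\le1$,*
$$
\mathbb E_X\langle h,(\hat\mu-\mu^*)(X)\rangle^2\le\mathbb E_X\langle h,(\mu_j-\mu^*)(X)\rangle^2+c\sqrt{\frac{\log(2M/\delta)}n},\tag{1}
$$
$$
\|[\hat\mu-\mu_j]\|^2\le(1+\varepsilon)\mathcal E[\mu_j]+\frac{c\log(2Mn/\delta)}{\varepsilon n}.\tag{2}
$$
*In particular,*
$$
\mathcal E[\hat\mu]\le\min\Big\{\mathcal E^*+c\sqrt{\frac{\log(2M/\delta)}n},\ \ (4+2\varepsilon)\mathcal E^*+\frac{c\log(2Mn/\delta)}{\varepsilon n}\Big\}.
$$

For selection, let $\hat R_j=\frac1n\sum_t(\mu_j(x_t)-z_t)^{\otimes2}$. Surrogate validation minimises $\operatorname{tr}\hat R_j$. We instead take
$$
\hat\jmath\in\arg\min_j\ \max_i\ \lambda_{\max}(\hat R_j-\hat R_i),\tag{3}
$$
which can be computed from the Gram matrix of the residuals.

**Theorem 3.2 (Proof in App. B).** *With probability at least $1-\delta$, rule (3) satisfies*
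$$\mathcal E[\mu_{\hat\jmath}]\le2\mathcal E^*+c\sqrt{\log(2M/\delta)/n}.$$
*For each $\varepsilon\in(0,1]$, another selection rule has, with probability at least $1-\delta$, risk at most $(9+\varepsilon)\mathcal E^*+c\log(2Mn/\delta)/(\varepsilon n)$.*

### 3.3. Some consequences

By (1), a single embedding competes with the best candidate for every $h$ at once, even if that candidate depends on $h$.

The theorems also apply to bounded estimators fitted on a separate half of the data. Suppose one of polynomially many such estimators converges in the natural risk at a rate no faster than $\log(n)/n$. Then Algorithm 1 and the second selection rule attain that rate, without knowing which estimator has it.

## 4. Optimal convergence rates

We now show that the constants $2$, $4$ and $9$ are exact thresholds, and describe the rates between them.

### 4.1. Convergence theorems

Our main result uses assumption (R), which says that the kernel has arbitrarily many nearly orthonormal features. It is stated precisely in Section 4.2.

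**Theorem 4.1 (Proof in App. E).** *Assume (R) and fix $M\ge2$.*

1. *For $1\le C<4/3$ we have $r_n(C)\asymp n^{-1/2}$. For $C>4/3$ we have $\alpha(C)\ge2/3$.*
2. *For $C\ge4$ we have $\alpha(C)=1$. For $1\le C<4$,*
$$\tfrac1{207}(2-\sqrt C)^{3/2}\le1-\alpha(C)\le8(2-\sqrt C)^{3/2}.$$
3. *We have $r_n^{\rm sel}(C)\to0$ if and only if $C\ge2$. For $C\ge9$ we have $\alpha^{\rm sel}(C)=1$. For $2\le C<9$,*
$$\tfrac1{207}(3-\sqrt C)^{3/2}\le1-\alpha^{\rm sel}(C)\le8(3-\sqrt C)^{3/2}.$$

The upper rates come from a sequence of estimators, built in Section 5. Put
$$
\kappa_1=1,\qquad\kappa_2=2/\sqrt3,\qquad\kappa_3=5/4,\qquad\kappa_k=2-\tfrac14k^{-2/3}\quad(k\ge4).
$$

**Theorem 4.2 (Proof in App. C).** *Let $D=\dim\mathcal H\le\infty$, $k\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. There is an aggregation rule such that, with probability at least $1-\delta$,*
$$
\mathcal E[\hat\mu]\le(\kappa_k^2+\varepsilon)\,\mathcal E^*+K\min\{n^{1/(k+1)},D^{1/k}\}\,\frac{\log(en/\delta)}n .
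$$
*A selection rule satisfies the same bound with $(1+\kappa_k)^2$ in place of $\kappa_k^2$. The constant $K$ depends only on $k$, $\varepsilon$ and $M$, and is polynomially bounded in $M$.*

**Theorem 4.3 (Proof in App. D).** *Assume (R) and $M\ge2$. As $n\to\infty$:*

1. *$r_n(C)=\Omega(n^{-1/2})$ if $C<4/3$, and $r_n^{\rm sel}(C)=\Omega(1)$ if $C<2$.*
2. *Let $k\ge2$. Then $r_n(C)=\Omega(n^{-1+1/(2k-1)})$ if $\sqrt C<2-22(k+1)^{-2/3}$. The same holds for $r_n^{\rm sel}(C)$ if $\sqrt C<3-22(k+1)^{-2/3}$.*
3. *$r_n^{\rm sel}(C)\ge r_n(C)=\Omega(1/n)$ for every $C$.*

**State of the art for embeddings.** Li et al. (2022) and Meunier et al. (2024) obtain optimal surrogate rates with infinite dimensional outputs. Mollenhauer and Koltai (2020) control the operator norm error through the excess surrogate risk. Kostic et al. (2023) prove operator norm rates for specific estimators under regularity conditions. These results do not compare an estimator with the natural risk of arbitrary candidates, and we know of no earlier distribution-free bound of that kind.

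**Comparison.** The closest results concern hypothesis selection in total variation. There the optimal factors are $3$ for selection and $2$ for aggregation (Yatracos, 1985; Bousquet et al., 2019, 2021). Our $9$ and $4$ are their squares, and (2) is the sufficient condition of Bousquet et al. (2019). Algorithm 1 is an operator-valued relative of the weighted median methods of Zou (2026), Kale et al. (2026) and Aamand et al. (2026). It also uses defensive forecasting (Chernov and Vovk, 2009) and matrix exponential weights (Warmuth and Kuzmin, 2008).

Below these constants the two problems differ. In total variation, no smaller factor is attainable with a sample size independent of the domain. For the natural risk, the constants $1$ and $2$ are attainable, and $4$ and $9$ mark where the polynomial loss in the rate ends.

### 4.2. Assumptions

**Upper rates.** We use only the boundedness in Section 2. Candidates bounded by $B\ge1$ are handled by rescaling, which multiplies the remainders by $B^2$. The rules do not know $P_X$.

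**Lower rates.** We assume:

> **(R)** The set $\mathcal X$ is infinite and its points are measurable. For every $m$ and $\beta>0$ there are $y_1,\dots,y_m$ whose Gram matrix under $L$ is within $\beta$ of the identity in operator norm.

The kernel condition holds for the delta kernel on $\mathbb N$. It also holds for normalised Gaussian, Laplace and Matérn kernels on $\mathbb R^d$, by taking distant points. The lower bounds use two candidates, both embeddings of true conditional distributions. Some such assumption is needed: if $D<\infty$, Theorem 4.2 with $k=1$ gives remainder $O(D\log(n)/n)$ for every $C>1$.

## 5. Block-diagonal embeddings

We now build the estimator of Theorem 4.2, starting with the idea. At accuracy $\lambda$, the candidates differ in about $1/\lambda$ input features. Regression on these features is accurate outside a noisy output subspace, whose dimension is smaller by a factor $q\approx n\lambda$. Inside that subspace the candidates involve fewer features, so we can repeat the step. Nothing remains after $k$ steps if $q^k\gtrsim1/\lambda$, which gives $\lambda\approx n^{-k/(k+1)}$.

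This learns the blocks of the conditional expectation operator on and above a diagonal. The next lemma bounds the cost of missing the blocks below it.

**Lemma 5.1 (Proof in App. C).** *There are numbers $m_{ba}\in[-2,2]$, for $a\le k$ and $b\le k+1$, with $m_{aa}=0$ and $m_{ba}=1$ for $b>a$, such that*
$$\Big\|\sum_{a,b}m_{ba}\Pi_bAQ_a\Big\|\le\kappa_k\|A\|$$
*for every operator $A$ and all families $(Q_a)$ and $(\Pi_b)$ of mutually orthogonal projections.*

The value $2/\sqrt3$ is the known norm of $2\times2$ triangular truncation (Angelos et al., 1992). Removing the diagonal of a general matrix was studied by Bhatia et al. (1989).

> **Algorithm 2.** The parameters are $\eta\in(0,1/4]$ and $q,\lambda>0$. Put $J=\lceil\eta^{-2}\rceil$ and split the sample into $2k+2$ equal batches.
>
> **Pilot.** On the first batch, compute $\mu_0$ by Algorithm 1 with $\varepsilon=1/2$. Put $\xi=Z-\mu_0(X)$ and $\phi=(\mu_j-\mu_0)_{j\le M}:\mathcal X\to\mathcal H^M$.
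>
> **Features.** Let $\hat V$ be the mean of $\phi^{\otimes2}$ on the second batch. Let $\mathcal F$ be its spectral subspace for eigenvalues above $\lambda$. With $\iota_j:\mathcal H\to\mathcal H^M$ the $j$th inclusion, put
> $$\psi=\hat V^{-1/2}P_{\mathcal F}\phi,\qquad B_j=\hat V^{1/2}P_{\mathcal F}\iota_j .$$
>
> **Tree.** Start from $(\mathcal H_k,\mathcal F_k)=(\mathcal H,\mathcal F)$. For $a=k,\dots,1$, take two new batches. At each node $(\mathcal H_a,\mathcal F_a)$, put $\psi_a=P_{\mathcal F_a}\psi$ and $\xi_a=P_{\mathcal H_a}\xi$, and proceed as follows.
>
> 1. Let $\hat\Sigma$ be the mean of $\|\psi_a\|^2\xi_a^{\otimes2}$ on one batch. Let $G_0$ be its spectral subspace for eigenvalues above $3q$.
> 2. Let $\hat W_a$ be the mean of $\psi_a\otimes(I-P_{G_0})\xi_a$ on the other batch.
> 3. With $B$ ranging over $\hat W_a$ and the $M$ operators $P_{\mathcal F_a}B_jP_{\mathcal H_a}$, define subspaces
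> $$F_i=\sum_BBG_i,\qquad G_{i+1}=G_i+\sum_BB^*F_i .$$
> The children of the node are $(\mathcal H_{a-1},\mathcal F_{a-1})=(G_i,F_i)$ for $0\le i<J$.
>
> **Output.** Along a path from the root to a leaf, let $Q_a$ project onto $\mathcal H_a\ominus\mathcal H_{a-1}$ and $\Pi_a$ onto $\mathcal F_a\ominus\mathcal F_{a-1}$. Write $\operatorname{av}$ for the average over paths, and put
> $$\hat B=\operatorname{av}\sum_a\Pi_a\hat W_aQ_a .$$
> Return $\hat\mu=\mu_0+\hat B^*\psi$, or select $\hat\jmath\in\arg\min_j\|\hat B-B_j\|$.

Averaging over the children makes the candidates nearly block diagonal. This is the device behind quasicentral approximate units (Arveson, 1977). Using different numbers of features for different output directions also appears in the multilevel estimator of Jin et al. (2023), under smoothness assumptions.

## 6. Outlook

We have found the leading constants at which validation in the natural risk becomes possible and at which it becomes fast, together with the power law governing the approach to the fast rate.

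Several questions remain. For $4/3\le C<4$ we determine $1-\alpha(C)$ only up to a constant factor, and likewise for selection with $2\le C<9$. The dependence on $M$ is logarithmic in Section 3 but polynomial in Theorem 4.2, where the constants are far too large for practical use. Finally, a fixed Gaussian kernel on a bounded set does not satisfy (R). For such kernels we expect an effective dimension to take the place of $D$.

# SUPPLEMENTARY

## A. Concentration inequalities

We use the following published results.

**(F1)** (Tropp, 2015, Thm. 7.3.1.) Let $S$ be a sum of independent centred matrices of norm at most $b$, with $\mathbb ESS^*\preceq V_1$ and $\mathbb ES^*S\preceq V_2$. Put $v=\max_i\|V_i\|$. For $t\ge\sqrt v+b/3$,
$$\mathbb P(\|S\|\ge t)\le\frac{4(\operatorname{tr}V_1+\operatorname{tr}V_2)}v\exp\Big(\frac{-t^2/2}{v+bt/3}\Big).$$

**(F2)** For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (Golden–Thompson). For fixed $A$ and random $B$, $\mathbb E\operatorname{tr}e^{A+B}\le\operatorname{tr}\exp(A+\log\mathbb Ee^B)$ (Tropp, 2015, Cor. 3.4.2).

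**(F3)** (Pinelis, 1994.) A sum $S$ of $n$ Hilbert space valued martingale differences of norm at most $b$ satisfies $\mathbb P(\|S\|\ge t)\le2e^{-t^2/(2nb^2)}$.

**(F4)** (Hoeffding's inequality; Rudelson and Vershynin, 2013.) Let $h$ be uniform on $\{\pm d^{-1/2}\}^d$. For a fixed vector $u$ and matrix $B$ of norm at most $1$, and $0<t\le1$, each of $|\langle h,u\rangle|$ and $|\langle h,Bh\rangle-\operatorname{tr}B/d|$ exceeds $t$ with probability at most $2e^{-dt^2/c}$.

The next two lemmas are proved in finite dimension. They extend to separable Hilbert spaces by applying increasing finite rank projections and passing to the limit.

**Lemma A.1.** *Let $\hat{\mathbb E}$ average $n$ i.i.d. observations, and let $\ell=\log(en/\delta)$. Each statement holds with probability at least $1-\delta$.*

*(a) Suppose $\|a\|\|b\|\le R$, and both $\mathbb E\|b\|^2a^{\otimes2}$ and $\mathbb E\|a\|^2b^{\otimes2}$ have norm at most $\sigma^2$. Then*
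$$\|(\hat{\mathbb E}-\mathbb E)\,a\otimes b\|\le c\big(\sigma\sqrt{\ell/n}+R\ell/n\big).$$

*(b) Suppose $\|a\|^2\le R$, $0<\eta\le1/2$ and $\lambda\ge cR\ell/(\eta^2n)$. Then $\Sigma=\mathbb Ea^{\otimes2}$ and $\hat\Sigma=\hat{\mathbb E}a^{\otimes2}$ satisfy $\pm(\Sigma-\hat\Sigma)\preceq\eta(\hat\Sigma+\lambda I)$.*

*Proof.* For (a), apply (F1) with $V_1=n\mathbb E\|b\|^2a^{\otimes2}+R^2e^{\otimes2}$, where $e$ is any unit vector, and $V_2=n\mathbb E\|a\|^2b^{\otimes2}$. Then $R^2\le v\le n\sigma^2+R^2$, and the prefactor is at most $4(2n+1)$.

For (b), apply (a) with both vectors equal to $(\Sigma+\lambda I)^{-1/2}a$. Both its norm and variance parameters are at most $R/\lambda$. This gives $\pm(\Sigma-\hat\Sigma)\preceq\frac\eta2(\Sigma+\lambda I)$, which also implies $\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I)$. ∎

**Lemma A.2.** *Let $d_1,\dots,d_n$ be adapted vectors of norm at most $2$, and let $0<\eta\le1/4$. Put $A=\sum_td_t^{\otimes2}$ and $\bar A=\sum_t\mathbb E_{t-1}d_t^{\otimes2}$, where $\mathbb E_{t-1}$ conditions on the past. With probability at least $1-\delta$,*
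$$(1-2\eta)\|\bar A\|\le\|A\|+(2+\log(n/\delta))/\eta .$$

*Proof.* Put $\eta_-=(1-e^{-4\eta})/4\ge\eta(1-2\eta)$. Since $e^{-\eta u}\le1-\eta_-u$ on $[0,4]$,
$$\log\mathbb E_{t-1}\exp(-\eta d_t^{\otimes2})\preceq-\eta_-\mathbb E_{t-1}d_t^{\otimes2}.$$
Iterating (F2) gives $\mathbb E\operatorname{tr}(e^S-I)\le0$ for $S=\eta_-\bar A-\eta A$. As $-\operatorname{tr}S\le n$, we get $\mathbb E\operatorname{tr}(e^S-I-S)\le n$. The function $e^u-1-u$ is nonnegative, and is at least $e^u/2$ for $u\ge2$. Markov's inequality now gives $\lambda_{\max}(S)\le2+\log(n/\delta)$ with the stated probability. ∎

## B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

The first-order condition in step 2 gives
$$\sum_j\langle(\eta w_j\rho_j+\eta'w_j'\rho_j')d_j,\ s-z_t\rangle\le0,$$
because $\|z_t\|\le1$. Thus $\sum_j(w_j+w_j')$ never increases. All update factors lie in $[1/2,3/2]$, so every weight stays in $(0,2M]$.

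Fix $j$ and drop it from the notation. A subscript $t$ now marks the value used in round $t$. Put
$$
g_t=\langle\rho_td_t,s_t(x_t)-z_t\rangle,\quad g_t'=\langle\rho_t'd_t,s_t(x_t)-z_t\rangle,\quad v_t=\langle d_t,\rho_td_t\rangle,\quad V=\sum_tv_t .
$$
We have $\rho_t\succeq0$ and $\operatorname{tr}\rho_t\le1$, so $\|\rho_td_t\|^2\le v_t$ and $g_t^2\le4v_t$. Also $|g_t'|\le4$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
$$
\sum_tg_t\le4\eta V+\frac{\log2M}\eta,\qquad\sum_tg_t'\le16\eta'n+\frac{\log2M}{\eta'} .\tag{4}
$$

**Proof of (1).** If $\eta'=1/8$ the claim is trivial, since squared errors are at most $4$. Otherwise, note that step 4 is projected online gradient ascent with $\|G_t\|_{\rm HS}\le8$. With step size $\gamma$, its regret against a point of norm at most $1$ is at most $\frac1{2\gamma}+\frac\gamma2\sum_t\|G_t\|_{\rm HS}^2$ (Zinkevich, 2003). Here this is at most $8\sqrt n$.

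Moreover, $\operatorname{tr}(\rho_t'G_t)=2g_t'-\langle d_t,\rho_t'd_t\rangle\le2g_t'$. Comparing with $h^{\otimes2}$ and using (4),
$$\sum_t\langle h,G_th\rangle\le c\sqrt{n\log2M}\qquad\text{for all }\|h\|\le1 .$$
The conditional mean of $G_t$ is $\mathbb E_X(s_t-\mu^*)^{\otimes2}-\mathbb E_X(\mu_j-\mu^*)^{\otimes2}$. Apply (F3) in the Hilbert–Schmidt norm and take a union bound over $j$. Jensen's inequality for the average of the $s_t$ gives (1).

**Proof of (2).** Put $\ell=\log(2Mn/\delta)$ and $\eta_+=(e^{4\eta}-1)/4\le\eta(1+4\eta)$. Each probabilistic bound below is taken with failure probability $\delta/(6M)$, leaving $\delta/2$ for (1).

Let $A^{(t)}=\sum_{u\le t}d_u^{\otimes2}$ and $N_t=n+\operatorname{tr}(e^{\eta A^{(t)}}-I)$. We have $\exp(\eta d_t^{\otimes2})\preceq I+\eta_+d_t^{\otimes2}$. The Golden–Thompson inequality, applied in the span of the $d_t$, gives
$$N_t\le N_{t-1}+\eta_+(N_{t-1}v_t+4)\le N_{t-1}e^{\eta_+(v_t+4/n)} .$$
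Since $\exp(\eta\|A^{(n)}\|)\le N_n$,
$$\|A^{(n)}\|\le(1+4\eta)(V+4)+\log(n)/\eta .\tag{5}$$

Put $f_t=(\mu^*-\mu_j)(x_t)$, $e_t=\langle f_t,\rho_tf_t\rangle$ and $\chi_t=\langle\rho_td_t,z_t-\mu^*(x_t)\rangle$. Then
$$g_t=v_t-\langle\rho_td_t,f_t\rangle-\chi_t\ge\tfrac12v_t-\tfrac12e_t-\chi_t .$$
Given the past and $x_t$, the variable $\chi_t$ is centred and ranges over an interval of length at most $2\sqrt{v_t}$. By Hoeffding's lemma, $\exp(\sum_{u\le t}(\eta\chi_u-\eta^2v_u/2))$ is a supermartingale. Hence $\sum_t\chi_t\le\eta V/2+c\ell/\eta$.

Next, $e_t\in[0,4]$, and $\mathbb E_{t-1}e_t\le\mathcal E[\mu_j]$ because $\operatorname{tr}\rho_t\le1$. Therefore $\mathbb E_{t-1}e^{\eta e_t}\le\exp(\eta_+\mathcal E[\mu_j])$, and $\sum_te_t\le(1+4\eta)n\mathcal E[\mu_j]+c\ell/\eta$. Together with (4), these bounds give
$$(1-9\eta)V\le(1+4\eta)n\mathcal E[\mu_j]+c\ell/\eta .\tag{6}$$

By Jensen's inequality, $\|[\hat\mu-\mu_j]\|^2\le\|\bar A\|/n$, with $\bar A$ as in Lemma A.2. That lemma, (5) and (6) yield (2), since
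$$\frac{(1+4\eta)^2}{(1-2\eta)(1-9\eta)}\le1+\varepsilon .$$
The final claim follows from (1), (2) and $\mathcal E[\hat\mu]\le2\|[\hat\mu-\mu_j]\|^2+2\mathcal E[\mu_j]$. ∎

### B.2. Proof of Theorem 3.2

Let $j^*$ be a best index and $S_j=\mathbb E(\mu_j-\mu^*)(X)^{\otimes2}$. Then $\mathbb E(\hat R_j-\hat R_i)=S_j-S_i$. By (F3), with probability at least $1-\delta$,
$$\Delta:=\max_j\|\hat R_j-\mathbb E\hat R_j\|\le c\sqrt{\log(2M/\delta)/n}.$$
Since $S_i\succeq0$, the score of $j^*$ in (3) is at most $\mathcal E^*+2\Delta$. Thus $S_{\hat\jmath}\preceq S_{j^*}+(\mathcal E^*+4\Delta)I$, which proves the first claim.

For the second, assume $n\ge2$ and put $\varepsilon'=\varepsilon/c$ for a large $c$. Run Algorithm 1 with parameter $\varepsilon'$ on half the sample. On the other half, choose $\hat\jmath$ to minimise $\|\hat{\mathbb E}(\hat\mu-\mu_j)^{\otimes2}\|$. Lemma A.1(b), with $\eta=\varepsilon'$, the smallest allowed $\lambda$ and a union bound, gives
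$$\|[\hat\mu-\mu_{\hat\jmath}]\|^2\le\frac{1+\varepsilon'}{1-\varepsilon'}\|[\hat\mu-\mu_{j^*}]\|^2+\frac{c\log(2Mn/\delta)}{\varepsilon'n}.$$
Now use (2) in
$$\mathcal E[\mu_{\hat\jmath}]\le3\big(\|[\mu_{\hat\jmath}-\hat\mu]\|^2+\|[\hat\mu-\mu_{j^*}]\|^2+\mathcal E^*\big).\qquad∎$$

## C. Upper rates

### C.1. Proof of Lemma 5.1

It suffices to write $m_{ba}=\langle u_b,v_a\rangle$ with $\|u_b\|\le\kappa\le\kappa_k$ and $\|v_a\|\le1$. Indeed, expanding in coordinates and applying Cauchy–Schwarz gives
$$
\Big|\sum_{a,b}m_{ba}\langle f,\Pi_bAQ_ah\rangle\Big|
\le\|A\|\Big(\sum_b\|u_b\|^2\|\Pi_bf\|^2\Big)^{1/2}\Big(\sum_a\|v_a\|^2\|Q_ah\|^2\Big)^{1/2}.
$$

Let $e_1,\dots,e_k$ be orthonormal. Put $u_1=0$ and $v_1=p_1=e_1$. Given $p_{a-1}$ with $\|p_{a-1}\|=\kappa\sin\varphi$, where $0<\varphi\le\pi/2$, put
$$
v_a=\cos\varphi\,\frac{p_{a-1}}{\|p_{a-1}\|}+\sin\varphi\,e_a,\qquad
u_a=p_{a-1}-\kappa\cos\varphi\,e_a,\qquad
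p_a=u_a+\frac{e_a}{\sin\varphi}.
$$
Finally, put $u_{k+1}=p_k$. For $2\le a\le k$ we have $\|v_a\|=1$, $\|u_a\|=\kappa$, $\langle u_a,v_a\rangle=0$ and $\langle p_a,v_a\rangle=1$. For $b>a$, the first $a$ coordinates of $u_b$ are those of $p_a$, so $\langle u_b,v_a\rangle=1$.

The construction succeeds if $x_a=\|p_a\|^2/\kappa^2\le1$ for all $a\le k$. These numbers satisfy
$$x_1=\kappa^{-2},\qquad x_{a+1}=x_a+\frac{\big(\kappa^{-1}-\sqrt{x_a(1-x_a)}\big)^2}{x_a}.$$
For $\kappa=1$, $2/\sqrt3$ and $5/4$, the sequences are $(1)$, $(3/4,1)$ and $(16/25,4/5,1)$. This settles $k\le3$.

For $k\ge4$, put $\omega=(36k)^{-2/3}$ and $\kappa^{-1}=\frac12+\omega$. Then $\kappa\le2-3\omega\le\kappa_k$. The numbers $y_a=x_a-\frac12$ increase from $y_1\in[-\frac14,0]$, and
$$y_{a+1}-y_a\le4(\omega+2y_a^2)^2\le8\omega^2+32y_a^4 .$$
If $y_a\le0$, then $32y_a^4\le|y_a|$ and so $y_{a+1}\le8\omega^2$. If $0\le y_a\le\sqrt\omega$, the increment is at most $36\omega^2$. By induction, $y_a\le36(a-1)\omega^2\le\sqrt\omega<\frac12$ for $a\le k$. ∎

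### C.2. Proof of Theorem 4.2

We may assume that the batch size $m=\lfloor n/(2k+2)\rfloor$ is positive, since otherwise any candidate satisfies the bound for large $K$. Put
$$
\delta'=\frac{\delta}{2+2kJ^k},\qquad\ell=\log\frac{eMm}{\delta'},\qquad\Lambda=8(M+2)^{2J},
$$
$$
q=c_0M\Lambda\eta^{-2}\min\{n^{1/(k+1)},D^{1/k}\},\qquad\lambda=q\ell/m,
$$
where $c_0$ is a large absolute constant. We use one event for the pilot, one for the features and two for each internal node. Given the earlier batches, each fails with probability at most $\delta'$. We work on their intersection.

**Pilot and features.** Theorem 3.1 gives $\mathcal E[\mu_0]\le5\mathcal E^*+\lambda$. Put $T=[\mu^*-\mu_0]$ and $T_j=[\mu_j-\mu_0]$. By construction,
$$\|\xi\|\le2,\qquad\|\phi\|^2\le4M,\qquad\|\psi\|^2\le4M/\lambda,\qquad\dim\mathcal F\le\min\{4M/\lambda,MD\}.$$
Lemma A.1(b) gives $\pm(\mathbb E\phi^{\otimes2}-\hat V)\preceq\eta(\hat V+\lambda I)$.

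Define $\Psi:\mathcal F\to L^2(P_X)$ by $\Psi g=\langle g,\psi(\cdot)\rangle$. Then $\|\Psi^*\Psi-I\|\le2\eta$. The polar decomposition provides an isometry $U:\mathcal F\to L^2(P_X)$ with $\|\Psi-U\|\le2\eta$. Moreover, $(T_j-\Psi B_j)h=\langle(I-P_{\mathcal F})\iota_jh,\phi\rangle$, and $\hat V\preceq\lambda I$ on $\mathcal F^\perp$. Hence
$$\|T_j-UB_j\|\le\sqrt{2\lambda}+2\eta\|B_j\|\qquad\text{for every }j.\tag{7}$$

**One node.** The operator $\Sigma=\mathbb E\|\psi_a\|^2\xi_a^{\otimes2}$ has trace at most $8\dim\mathcal F_a$. Apply Lemma A.1(b) to the vector $\|\psi_a\|\xi_a$, with accuracy $1/2$ and regulariser $q$. This is allowed because $(16M/\lambda)\ell/m=16M/q$. We obtain
$$\tfrac12(\hat\Sigma-qI)\preceq\Sigma\preceq\tfrac12(3\hat\Sigma+qI).$$
The quadratic form of $\Sigma$ is therefore at least $q$ on unit vectors of $G_0$, and at most $5q$ on unit vectors of $G_0^\perp$. In particular, $\dim G_0\le8\dim\mathcal F_a/q$.

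We have $\mathbb E\,\psi\otimes\xi=\Psi^*T$. Lemma A.1(a), with $\sigma^2=\max\{5q,8\}$ and $R=4\sqrt{M/\lambda}$, gives
$$\|\hat W_a-P_{\mathcal F_a}\Psi^*TP_{\mathcal H_a\ominus G_0}\|\le c\sqrt\lambda .\tag{8}$$

Both $G_i$ and $F_i$ have dimension at most $(M+2)^{2i+1}\dim G_0$. Thus both spaces of every child have dimension at most $\Lambda\dim\mathcal F_a/q$. Since $\dim\mathcal F\le\min\{4Mn/q,MD\}$, our choice of $q$ gives $(\Lambda/q)^k\dim\mathcal F<1$. Every path therefore ends with $\mathcal H_0=\{0\}$ and $\mathcal F_0=\{0\}$. Consequently $\sum_aQ_a=I$ on $\mathcal H$ and $\sum_a\Pi_a=I$ on $\mathcal F$.

**Off-diagonal blocks.** Let $j$ be a best index, and put $\Delta=\eta\sqrt{\mathcal E^*}+\sqrt\lambda$. Write $A\approx A'$ if $\|A-A'\|\le c_k\Delta$, where $c_k$ depends only on $k$.

The pilot bound, (7) and (8) show that $T$, $T_j$, $B_j$ and all $\hat W_a$ have norm at most $c(\sqrt{\mathcal E^*}+\sqrt\lambda)$. It follows that
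$$T_j\approx UB_j,\qquad\Pi_b\hat W_aQ_a\approx\Pi_bU^*TQ_a\quad(b\le a).\tag{9}$$

If $b>a$, then $\Pi_bB_jQ_a=0$, because $P_{\mathcal F_b}B_j$ maps $\mathcal H_{b-1}$ into $\mathcal F_{b-1}$.

Now let $b<a$. Fix a node at level $a$, let $B$ be $B_j$ or $\hat W_a$, and consider a path through its child $i$. The range of $\Pi_b$ lies in $F_i$, and $P_{\mathcal H_a}B^*F_i\subset G_{i+1}$. Therefore
$$\Pi_bBQ_a=\Pi_bB\,P_{G_{i+1}\ominus G_i}.$$
The projections on the right are mutually orthogonal as $i$ varies. For a unit vector $h$, the average of $\|\Pi_bBQ_ah\|$ over paths through the node is thus at most
$$\frac{\|B\|}J\sum_{i<J}\|P_{G_{i+1}\ominus G_i}h\|\le\frac{\|B\|}{\sqrt J}\le\eta\|B\| .$$
Averaging over nodes and using (9), we get
$$\operatorname{av}\Pi_bB_jQ_a\approx0,\qquad\operatorname{av}\Pi_bU^*TQ_a\approx0\qquad(b<a).\tag{10}$$

**The risk.** Put $A=T-UB_j$, so that $\|A\|\le\sqrt{\mathcal E^*}+c_k\Delta$. We have just shown that $B_j\approx\operatorname{av}\sum_a\Pi_aB_jQ_a$. With (9), this gives
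$$\hat B-B_j\approx\operatorname{av}\sum_a\Pi_aU^*AQ_a .\tag{11}$$
The right side has norm at most $\|A\|$, because each sum is a block-diagonal part of $U^*A$.

Put $\tilde\Pi_b=U\Pi_bU^*$ for $b\le k$, and $\tilde\Pi_{k+1}=I-UU^*$. By (11) and then (10),
$$
T-U\hat B\ \approx\ \operatorname{av}\sum_{b\ne a}\tilde\Pi_bAQ_a\ \approx\ \operatorname{av}\sum_{a,b}m_{ba}\tilde\Pi_bAQ_a .
$$
Lemma 5.1 bounds the last norm by $\kappa_k\|A\|$. Since $[\hat\mu-\mu_0]=\Psi\hat B\approx U\hat B$,
$$\sqrt{\mathcal E[\hat\mu]}\le\kappa_k\sqrt{\mathcal E^*}+c_k\Delta .$$

For selection, (11) gives $\|\hat B-B_{\hat\jmath}\|\le\|\hat B-B_j\|\le\sqrt{\mathcal E^*}+c_k\Delta$. Thus $\|B_{\hat\jmath}\|\le c_k(\sqrt{\mathcal E^*}+\sqrt\lambda)$, and (7) gives $T_{\hat\jmath}\approx UB_{\hat\jmath}$. By the triangle inequality through $U\hat B$,
$$\sqrt{\mathcal E[\mu_{\hat\jmath}]}\le(1+\kappa_k)\sqrt{\mathcal E^*}+c_k\Delta .$$

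Choose $\eta$ small in terms of $k$ and $\varepsilon$, and square both bounds. The remainders are at most $c_k\lambda/\varepsilon$, which has the stated form. ∎

## D. Lower rates

We first work with the delta kernel on a finite set.

### D.1. The data generating distributions

Fix $(k+1)\times k$ matrices $N\ne0$ and $\Gamma$, with $N_{ba}=0$ for $b\le a$ and $\Gamma_{ba}=0$ for $b\ne a$. In this appendix, $c$ may depend on $k$, $N$ and $\Gamma$. We use three schedules of dimensions $d_1,\dots,d_{k+1}$:

- **(S1)** $k\ge2$ and $d_a=\lceil n^{2/(2k-1)}\rceil^{a-1}$;
- **(S2)** $k=2$ and $(d_1,d_2,d_3)=(1,\lceil\sqrt n\rceil,n^3)$;
- **(S3)** $k=2$ and $(d_1,d_2,d_3)=(1,1,n^3)$.

The signal size is $\zeta=\gamma/\sqrt{d_k}$, for a small $\gamma>0$ independent of $n$.

Let $X=(I_b,\tau_b)_{b\le k+1}$ have independent coordinates, with $I_b$ uniform on $\{1,\dots,d_b\}$ and $\tau_b$ a uniform sign. The maps
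$$U_b:\mathbb R^{d_b}\to L^2(P_X),\qquad U_bh=\sqrt{d_b}\,\tau_b\,h(I_b),$$
are isometries with orthogonal ranges.

Outputs are triples $(a,i,\sigma)$ with $a\le k$, $i\le d_a$ and $\sigma=\pm1$. The vectors $e_{a,i}=(\delta_{a,i,+}-\delta_{a,i,-})/\sqrt2$ are orthonormal, and we identify $\mathbb R^{d_a}$ with the span of $(e_{a,i})_i$. Given functions $g=(g_{a,i})$ of $x$, put
$$
p_g(a,i,\sigma\mid x)=\pi_{a,i}(x)+\frac{\sigma\,g_{a,i}(x)}{\sqrt2},\qquad
\pi_{a,i}=\frac1{4k}\Big(\frac1{d_a}+\mathbf 1\{i=I_a\}\Big).
$$
If $|g_{a,i}|\le\pi_{a,i}$, this is a conditional distribution. Its embedding is $\mu_0+\sum_{a,i}g_{a,i}e_{a,i}$, where $\mu_0$ is the embedding for $g=0$.

The two candidates $\mu_\pm$ correspond to
$$g_{a,i}=\pm\zeta\,\Gamma_{aa}\sqrt{d_a}\,\tau_a\mathbf 1\{i=I_a\}.$$
The truth depends on a sign $s$ and vectors $h_b\in\{\pm d_b^{-1/2}\}^{d_b}$, through
$$g_{a,i}=s\zeta\,h_a(i)\sum_{b>a}N_{ba}U_bh_b .$$
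All these choices are admissible for small $\gamma$.

The true operator is
$$T=[\mu^*-\mu_0]=s\zeta\sum_{a,b}N_{ba}(U_bh_b)\otimes h_a,$$
and $[\mu_\pm-\mu_0]$ acts on $\mathbb R^{d_a}$ as $\pm\zeta\Gamma_{aa}U_a$. Thus $[\mu^*-\mu_{\pm s}]$ maps the span of the $h_a$ into the span of the $U_bh_b$, with matrix $s\zeta(N\mp\Gamma)$. It maps the orthogonal complement into the orthogonal complement, with norm at most $\zeta\max_a|\Gamma_{aa}|\le\zeta\|N\mp\Gamma\|$. Therefore
$$\mathcal E[\mu_s]=\zeta^2\|N-\Gamma\|^2,\qquad\mathcal E[\mu_{-s}]=\zeta^2\|N+\Gamma\|^2 .\tag{12}$$

### D.2. What the sample reveals

Under $\mathbb P$, draw $s,h_1,\dots,h_{k+1}$ independently and uniformly, and then draw the sample from the corresponding distribution. Under $\mathbb P_0$, draw the same parameters but sample with $g=0$. We count a rule's random bits as part of the sample. The next lemma uses the second moment method for spiked models (see Perry et al., 2018).

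**Lemma D.1.** *For all sufficiently small $\gamma$ and all large $n$:*

*(a) In all three schedules, the laws of the sample given $s=1$ and given $s=-1$ are within $1/8$ in total variation.*

*(b) In (S1) and (S2), let $l\ge2$ and let $\mathcal A$ be an event determined by $s,h_1,\dots,h_l$ and the sample. Then $\mathbb P(\mathcal A)^2\le2e^{c\gamma^2d_l}\,\mathbb P_0(\mathcal A)$.*

*Proof.* Take parameters $h,h'$ with the same sign $s$, and put $R_b=\langle h_b,h_b'\rangle$. The function $\pi_{a,i}$ depends only on $I_a$, whereas the true $g_{a,i}$ depends only on coordinates above $a$. Also, $\beta_a=\mathbb E[1/\pi_{a,i}]$ is independent of $i$ and at most $4kd_a$. The inner product under $\mathbb P_0$ of the two likelihood ratios of one observation is therefore
$$1+\mathbb E\sum_{a,i}\frac{g_{a,i}g'_{a,i}}{\pi_{a,i}}=1+\zeta^2\sum_{a<b}\beta_aN_{ba}^2R_aR_b .$$
For $n$ observations it is at most $\exp\big(cn\zeta^2\sum_{a<b}d_a|R_aR_b|\big)$.

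We have $n\zeta^2\sqrt{d_a/d_b}\le\gamma^2$ for all pairs $a<b$ in (S1), and for the pairs with $b=3$ in (S2). For these pairs,
$$n\zeta^2d_a|R_aR_b|\le\gamma^2(d_aR_a^2+d_bR_b^2).$$
The same holds for the pair $(1,2)$ in (S2) when $h_2=h_2'$, because $n\zeta^2\le\gamma^2d_2$. In all these cases the inner product is at most
$$\exp\Big(c\gamma^2\sum_bd_bR_b^2\Big).\tag{13}$$
For independent $h_b$ and $h_b'$, the variable $\sqrt{d_b}R_b$ is a normalised sum of signs. Hence $\mathbb E\exp(td_bR_b^2)\le(1-2t)^{-1/2}$ for $0\le t<1/2$.

To prove (b), average the likelihood ratio over the $h_b$ with $b>l$. Its second moment is bounded by the mean of (13) with $h_b=h_b'$ for $b\le l$ and independent copies above $l$. This mean is at most $2e^{c\gamma^2d_l}$. Cauchy–Schwarz gives (b).

For (a) in (S1), average over all the $h_b$. The second moment is at most $(1-2c\gamma^2)^{-(k+1)/2}$, which tends to $1$ as $\gamma\to0$. Both laws are then within $1/16$ of the null law.

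For (a) in (S2) and (S3), the observed values of $I_3$ are distinct with probability at least $1-1/n$. On this event each coordinate of $h_3$ enters at most one likelihood factor, and does so linearly. Averaging over $h_3$ therefore removes the third row of $N$. The remaining likelihood depends on the parameters only through $sh_1h_2$. Since $h_1$ is a uniform sign, the law of this vector does not depend on $s$. ∎

**Proposition D.2.** *If $C\|N-\Gamma\|^2<\|N+\Gamma\|^2$, selection requires remainder $\Omega(1/d_k)$ in all three schedules. If $C\|N-\Gamma\|^2<\|N\|^2$, aggregation requires remainder $\Omega(1/d_k)$ in (S1) and (S2).*

*Proof.* It suffices to show failure with $\mathbb P$-probability above $1/4$, since some fixed parameter then has this property. By Lemma D.1(a), a selection rule returns $\mu_{-s}$ with probability at least $7/16$. The first claim follows from (12).

For aggregation, put $\hat T=[\hat\mu-\mu_0]$. Since $\|T\|=\zeta\|N\|$, replacing $\hat T$ by zero whenever $\|\hat T\|>2\zeta\|N\|$ cannot increase the risk. We make this replacement.

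Put $W_{ba}=\langle U_bh_b,\hat Th_a\rangle$. Let $\bar W_{ba}$ be its average over uniform $h$, with $\hat T$ held fixed. This average is a function of the sample. As $d_1=1$, we have $W_{11}=\bar W_{11}$.

Fix a small $t>0$, and let $l=\max\{a,b\}\ge2$. Under $\mathbb P_0$, the operator $\hat T$ is independent of $h$. Apply (F4), conditioning on the vector of smaller index if $a\ne b$. This gives
$$\mathbb P_0(|W_{ba}-\bar W_{ba}|>t\zeta)\le2e^{-t^2d_l/c}.$$
Choose $\gamma$ small in terms of $t$. By Lemma D.1(b), the $\mathbb P$-probability of the same event tends to zero.

Take unit vectors $u,v$ with $u^\top Nv=\|N\|$, and put $\bar W=\sum_{a,b}u_bv_a\bar W_{ba}$. Test $T-\hat T$ against the unit vectors $s\sum_bu_bU_bh_b$ and $\sum_av_ah_a$. With probability tending to one,
$$\|T-\hat T\|\ge\zeta\|N\|-s\bar W-(k+1)t\zeta .$$
By Lemma D.1(a), $s\bar W\le0$ with probability at least $7/16$. For large $n$ we thus have, with probability above $1/4$,
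$$\mathcal E[\hat\mu]-C\mathcal E^*\ge\zeta^2\Big(\big(\|N\|-(k+1)t\big)^2-C\|N-\Gamma\|^2\Big).$$
The bracket is positive for small $t$. ∎

### D.3. Proof of Theorem 4.3

**Part 1.** For aggregation, use (S2) with
$$
N=\frac1{\sqrt3}\begin{pmatrix}0&0\\\sqrt2&0\\1&\sqrt2\end{pmatrix},\qquad
\Gamma=\frac1{\sqrt3}\begin{pmatrix}0&0\\0&1\\0&0\end{pmatrix}.
$$
The columns of $N-\Gamma$ are orthonormal, and $N^\top N$ has eigenvalues $4/3$ and $1/3$.

For selection, use (S3) with $N_{21}=N_{31}=N_{32}=\Gamma_{22}=1$ and $\Gamma_{11}=0$. Then $\|N-\Gamma\|^2=2$ and $\|N+\Gamma\|^2=4$. In both cases Proposition D.2 gives the claim.

**Part 2.** Put $\omega=(k+1)^{-2/3}$ and $\nu=1-\omega$. Take $\Gamma_{aa}=\nu$ and $N_{ba}=(1-\nu^2)\nu^{b-a-1}$ for $b>a$. Let $S$ be the shift on $\ell^2(\mathbb Z)$. Then $N-\Gamma$ is a submatrix of the unitary operator $(S-\nu I)(I-\nu S)^{-1}$, so $\|N-\Gamma\|\le1$.

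Let $v$ be the unit vector proportional to $\sin(\pi a/(k+1))$ on $1\le a\le k$, and zero elsewhere. Then $\|v-Sv\|^2=2-2\cos(\pi/(k+1))\le\pi^2\omega^3$. By the triangle inequality, $\langle v,S^mv\rangle\ge1-m^2\pi^2\omega^3/2$. Since $\sum_{m\ge1}\omega\nu^{m-1}m^2\le2/\omega^2$,
$$
\langle v,Nv\rangle=(1+\nu)\sum_{m\ge1}\omega\nu^{m-1}\langle v,S^mv\rangle\ge(2-\omega)(1-\pi^2\omega)\ge2-21\omega .
$$
Hence $\|N\|\ge2-21\omega$ and $\|N+\Gamma\|\ge3-22\omega$. Apply Proposition D.2 with (S1), where $d_k\asymp n^{1-1/(2k-1)}$.

**General kernels.** Under (R), identify the finitely many inputs with points of $\mathcal X$. Identify the outputs with points whose Gram matrix is within $\beta$ of the identity. The linear map $\delta_y\mapsto L(y,\cdot)$ changes natural risks by a factor in $[1-\beta,1+\beta]$. Projecting an estimator onto the range of this map does not increase its risk.

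A guarantee with parameters $(C,r)$ for $L$ therefore gives one with parameters $\big(C\frac{1+\beta}{1-\beta},\frac r{1-\beta}\big)$ in our construction. All conditions on $C$ are strict, so a sufficiently small fixed $\beta$ preserves them.

**Part 3.** Take outputs $y_0,y_1$ with distinct features, and two inputs, one of which has probability $1/(4n)$. At the common input, let $Y=y_0$. At the rare input, let $Y=y_0$ under one distribution and $Y=y_1$ under another. Use the two true embeddings as candidates, so that $\mathcal E^*=0$.

With probability at least $3/4$ the rare input is unseen, and the samples then coincide. Every output has risk at least $\|L(y_0,\cdot)-L(y_1,\cdot)\|^2/(16n)$ under one of the two distributions. Hence, for one of them, this risk is incurred with probability at least $3/8$.

In all three parts, the case $M>2$ follows by repeating candidates. ∎

## E. Proof of Theorem 4.1

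Part 1 follows from Theorem 3.1, Theorem 4.3(1), and Theorem 4.2 with $k=2$. The threshold $2$ for selection follows from Theorems 3.2 and 4.3(1).

Since $\kappa_k<2$ for every $k$, Theorem 4.2 gives $\alpha(C)\ge1$ for $C\ge4$ and $\alpha^{\rm sel}(C)\ge1$ for $C\ge9$. Theorem 4.3(3) gives equality.

It remains to prove the power laws. Put $g=2-\sqrt C$ for aggregation and $g=3-\sqrt C$ for selection, and write $\alpha$ for the corresponding exponent.

If $8g^{3/2}\ge1$, the upper bound on $1-\alpha$ is trivial. Otherwise choose $k\ge1$ with $k<(4g)^{-3/2}\le k+1$. Then $\kappa_k\le2-\frac14k^{-2/3}<2-g$, and Theorem 4.2 gives
$$1-\alpha\le\frac1{k+1}\le8g^{3/2}.$$

For the lower bound, take $k=\lfloor(22/g)^{3/2}\rfloor\ge2$. Then $22(k+1)^{-2/3}<g$, and Theorem 4.3(2) gives
$$1-\alpha\ge\frac1{2k-1}\ge\frac{g^{3/2}}{207}.\qquad∎$$
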